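# WHAT A LEARNER MUST REMEMBER: EXACT STATE RELEASE IS EQUIDISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two checkpoints can share one stored record when no future training run tells them apart. We classify this relation for every real-analytic model trained with heavy-ball momentum. Outside a proper analytic subset, its classes are pairwise equidistant submanifolds, and they locally coincide with an equidistant partition of the whole parameter space. Conversely, every analytic equidistant partition arises from some model. For tame losses, including those of standard analytic networks, the record is a finite list of polynomials. One of them is an energy, even if the optimizer never reads a norm. Release needs no continuous symmetry: a model with $d$ parameters and symmetry group $\{\pm I\}$ has an exact record of $2\log_2 d+1$ numbers. Nesterov's method and Adam need all $d$ numbers on that model. We also determine what these two methods can release for every analytic model.

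## 1 INTRODUCTION

A checkpoint has to support training that has not yet happened. Anonymous (2027) showed that parameters which no longer affect predictions can still affect that training. They can sometimes be replaced by a small exact summary: one energy, a Gram matrix, or one energy per quadratic mode. Each summary was derived for its own linear dynamics. We ask *which exact summaries can exist at all, for nonlinear models and for active as well as inactive parameters*.

Two natural answers fall short. Quotienting by the model's symmetries can retain exponentially too much. Identifying checkpoints with equal futures is correct by definition, but says nothing about the shape or size of the record.

Our answer is *equidistance*. Momentum exposes iterated inner products of gradients. These force the sets of indistinguishable checkpoints to have constant principal curvatures, which in turn determines a global partition of parameter space.

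**Classify exact release.** Theorems 1 and 2 identify the minimal state of an arbitrary analytic model and show that every analytic equidistant partition occurs.

**Obtain a finite record.** Theorem 3 gives every tame model a polynomial summary that determines its own updates.

**Separate the optimizers.** Theorems 4 and 5 treat Nesterov's method and Adam, and Corollary 6 gives an exponential gap.

Table 1: What a generic checkpoint need not record.

| Optimizer | Releasable information | Result |
|---|---|---|
| Heavy ball | Position within a part of an equidistant partition | Theorem 2 |
| Nesterov | A loss-preserving isometry between invariant affine subspaces | Theorem 4 |
| Adam, AdamW | Locally, only fixed directions on which no loss depends | Theorem 5 |

## 2 THE LEARNER AND THE LIMITS OF SYMMETRY

**Minimal example.** Let $P_1,\dots,P_k$ be symmetric $d\times d$ matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$. A model has outputs $w_i=x^\top P_ix$ and energy $e=\|x\|^2$. A gradient step on a loss $\ell(w)$ is $x^+=x+\sum_ic_iP_ix$, where $c=-2\eta\nabla\ell(w)$. Anticommutation gives

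$$w^+=(1-\|c\|^2)w+2(e+c^\top w)c,\qquad e^+=(1+\|c\|^2)e+2c^\top w.\tag{1}$$

Thus $(w,e)$ is a closed state. For $k=8$ and $d=16$ it has nine entries, although $\pm I$ are the only isometries preserving the outputs. Its level sets are the Clifford partitions of Radeschi (2014).

**Models.** A model is a family $\mathcal F$ of real-analytic functions on $\mathbb R^d$, called losses. It may contain minibatch objectives, regularizers and individual predictions. Write

$$\Gamma(f,g)=\langle\nabla f,\nabla g\rangle,\qquad N=\{u\in\mathbb R^d:\partial_uf\equiv0\text{ for all }f\in\mathcal F\}.$$

**Distinguishing runs.** Fix one momentum coefficient $\beta\in(0,1)$ and a bounded infinite set $\Lambda\subset(0,\infty)$ of step sizes, such as $\{2^{-j}:j\ge0\}$. A test chooses finitely many $f_t\in\mathcal F$ and $\eta_t\in\Lambda$, runs

$$p_0=0,\qquad p_{t+1}=\beta p_t-\eta_t\nabla f_t(x_t),\qquad x_{t+1}=x_t+p_{t+1},\tag{2}$$

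and reads the losses at the iterates. Write $x\sim x'$ if every test gives equal reads from these two checkpoints. A *class* is an equivalence class of $\sim$. A summary $S$ is *complete* on a set if $S(x)=S(x')$ implies $x\sim x'$ there.

**Preserved programs.** Our sufficiency results cover more than (2). A *one-buffer program* starts from $(x,0)$ and applies finitely many operations

$$p\leftarrow p+a\nabla f(x)\ \ (\text{kick}),\qquad x\leftarrow x+sp\ \ (\text{drift}),\qquad p\leftarrow bp\ \ (\text{rescaling}).$$

It may read $f(x)$, $\Gamma(f,g)(x)$, $\langle p,\nabla f(x)\rangle$ and $\|p\|^2$ for $f,g\in\mathcal F$, and may save and restore states. All choices may depend measurably on earlier reads. Its *transcript* lists its reads and choices.

These programs include SGD, heavy ball, norm clipping, backtracking and rollback. If $\|x\|^2\in\mathcal F$, they include gradient steps projected onto a centered ball. This covers the factor trials of Anonymous (2027), with gate values indexing the losses.

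**Scope.** Arithmetic is exact. Lower bounds concern all tests from a checkpoint with zero momentum, and need not hold for one prescribed run.

## 3 KEEP WHAT TRAINING CAN DISTINGUISH

Let $\mathcal A$ be the smallest real algebra of functions that contains $1$ and $\mathcal F$ and is closed under $\Gamma$.

**Theorem 1 (Heavy ball observes exactly $\mathcal A$).** *We have $x\sim x'$ if and only if $a(x)=a(x')$ for every $a\in\mathcal A$. In that case every one-buffer program has the same transcript from $x$ and from $x'$.*

*Proof outline.* Analytic continuation turns tests into arbitrary kicks and drifts. A double commutator of these produces the kick by $\Gamma(f,g)$. A grading by degree in $p$ shows that nothing else is visible from zero momentum. The full proof is in Appendix A.

In particular, the classes do not depend on $\beta$ or $\Lambda$.

### 3.1 THE CLASSES ARE EQUIDISTANT

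An *analytic equidistant partition* of $\mathbb R^d$ is a partition into the common level sets of a family of analytic functions, such that the distance to each part is constant on every part. Examples are concentric spheres, parallel affine subspaces and orbits of compact orthogonal groups.

**Theorem 2 (Classification of exact release).** *For every model there are an analytic equidistant partition $\mathcal L$ of $\mathbb R^d$, an integer $m$ and a nonzero $D\in\mathcal A$ with the following properties. Put $U=\{D\ne0\}$.*

*(a) Each part of $\mathcal L$ lies in one class. Suppose a one-buffer program may also add independent rotation-invariant noise to $x$ whenever $p=0$. Checkpoints in the same part still give transcripts with the same law.*

*(b) The classes in $U$ are pairwise equidistant closed analytic submanifolds of codimension $m$. Each connected component of such a class lies in one part of $\mathcal L$.*

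*(c) Near each point of $U$, some $m$ analytic functions form a complete summary. No continuous complete summary has fewer real coordinates.*

*Conversely, every analytic equidistant partition is exactly the partition into classes of some model.*

*Proof outline.* The focal points of a class can occur only at zeros of an analytic function that is the same at all points of the class. Its principal curvatures are therefore locally constant. Hence the analytic functions that are locally constant on generic classes are closed under the Laplacian. Spherical means then show that their level sets are equidistant, including the singular ones. The full proof is in Appendix B.

The exceptional set cannot be dropped, and neither can the condition $\beta>0$ in Theorem 1 (Appendix E.2).

## 4 FROM EQUIDISTANCE TO A FINITE RECORD

Call $f$ *tame* if there is an integer $n_f$ such that every line splits into at most $n_f$ intervals on which $f$ is monotone. Functions definable in an o-minimal structure are tame (van den Dries, 1998). This covers finite expressions in arithmetic operations, roots, $\exp$, $\log$ and $\operatorname{erf}$ (Speissegger, 1999). In particular it covers cross-entropy losses of networks with softmax attention, GELU and regularized layer normalization.

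Let $\Pi$ be the orthogonal projection onto $N^\perp$.

**Theorem 3 (One energy and finitely many polynomials).** *Suppose every loss is tame, or $\|x\|^2\in\mathcal F$. Then there is a point $o$ with the following properties.*

*(a) The energy $\|\Pi(x-o)\|^2$ is constant on the parts of $\mathcal L$.*

*(b) The parts are the common level sets of finitely many homogeneous polynomials in $\Pi(x-o)$. Some $2m+1$ linear combinations of them suffice on all of $\mathbb R^d$.*

*(c) A finite list $S(x,p)$ of polynomials determines every read of a one-buffer program, and determines its own value after each kick, drift or rescaling. The level sets of $S(\cdot,0)$ are the parts.*

*Proof outline.* A part whose convex hull has least dimension spans an affine subspace that is a union of parts. If a loss varied along that subspace, equidistance would make it vary throughout the subspace's neighborhood, more than tameness allows. This gives the energy. Pairing with the energy generates dilations, which split every retained function into polynomials. The full proof is in Appendix C.

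Anonymous (2027) retains an energy because the ridge term and the projection read it. By Theorems 2(b) and 3(a), future losses alone determine an energy near every generic checkpoint of a tame model.

## 5 CONSEQUENCES: OTHER OPTIMIZERS AND SMALL RECORDS

### 5.1 WHAT CAN NESTEROV'S METHOD RELEASE?

A Nesterov test starts from $(y,v)=(x,0)$ and repeats

$$u=v-\eta\nabla f(y),\qquad y^+=y-\eta\nabla f(y)+\beta u,\qquad v^+=\beta u.\tag{3}$$

Each step chooses $f\in\mathcal F$ and takes $\eta$ and $\beta$ from fixed bounded infinite sets. The losses are read at $y$. Let $V(x)$ be the smallest linear subspace $V$ with $\nabla f(x+V)\subset V$ for all $f\in\mathcal F$.

**Theorem 4 (Nesterov releases only isometries).** *These tests cannot distinguish $x$ from $x'$ if and only if there is a surjective linear isometry $O:V(x)\to V(x')$ with $f(x'+Ov)=f(x+v)$ for all $v\in V(x)$ and $f\in\mathcal F$.*

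When $V(x)=\mathbb R^d$, this isometry is a symmetry of the whole model. Appendix D.1 gives the proof.

### 5.2 WHAT CAN ADAM RELEASE?

Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, $\eta_0>0$ and decoupled decay $\lambda\ge0$. An Adam test starts from zero moments. Each step chooses $f\in\mathcal F$, a weight $w\in[0,1]$ and a rate $\eta\in[0,\eta_0]$. It applies the AdamW update (Loshchilov and Hutter, 2019) to $w\nabla f$ and reads the losses.

**Theorem 5 (Adam releases only null directions).** *Every point of an open dense set has a neighborhood in which Adam tests cannot distinguish $x$ from $x'$ if and only if $x-x'\in N$.*

Appendix D.2 gives the proof.

### 5.3 WHICH SMALL SUMMARIES EXIST?

**Corollary 6 (Exponential separation).** *For every $d=16^j$, $j\ge1$, there is a quadratic model whose only Euclidean symmetries are $\pm I$ and which has a complete heavy-ball summary of $2\log_2d+1$ numbers. Every continuous complete summary for Nesterov or Adam tests needs $d$ numbers.*

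**Corollary 7 (Structure of small summaries).**

*(a) Suppose $\mathcal F$ consists of quadratic forms and contains $\|x\|^2$. Let $\mathcal J$ be the smallest space containing their symmetric matrices and closed under $(Q,R)\mapsto QR+RQ$. The classes are the level sets of $(x^\top Qx)_{Q\in\mathcal J}$.*

*(b) Suppose $\|x\|^2\in\mathcal F$, $m=2$ and $d\ge3$. Near each point of $U$, the energy and one homogeneous polynomial of degree $1,2,3,4$ or $6$ form a complete summary.*

*(c) Suppose $\mathcal F$ contains $\sum_{j=1}^n\phi(x_j)$, where the $x_j$ are disjoint parameter blocks and $\phi$ is a polynomial of degree at least three. Then $m\ge n$.*

Appendix E.1 proves both corollaries. The level sets in (a) split as products of those of real, complex or quaternionic Gram matrices and those of the summary in (1) (Mendes and Radeschi, 2020a, proof of Theorem B). All three summaries of Anonymous (2027) belong to the real Gram case. Part (c) shows that gated low-rank atoms, which are cubic, have no width-independent summary while their gates are trained by (2).

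## 6 RELATED WORK AND IMPLICATIONS

**Exact learning state.** Anonymous (2027) proves sufficiency and necessity for three classes of hidden linear dynamics. We borrow its notion of a continuous complete summary and its invariance-of-domain argument. Wang (2026) defines a Nerode-type quotient of learning states at the level of sets. Marcotte et al. (2025) and Tao (2026) study when gradient flow closes in a given representation. We determine which quotients occur, at finite step sizes. Conserved quantities are also known to separate heavy ball from Nesterov's method (*Lost in Discretization*, 2027).

**Control theory.** Observation spaces are classical (Hermann and Krener, 1977). The double commutator in Theorem 1 is the symmetric-product mechanism of mechanical control (Lewis and Murray, 1997). Theorem 1 transfers it to discrete training with fixed momentum.

**Geometry.** Mendes and Radeschi (2020b) put smooth equidistant partitions of spheres in correspondence with maximal polynomial algebras that contain $\|x\|^2$ and are closed under the Laplacian. This builds on Lytchak and Radeschi (2018). Alexandrino (2004) treats analytic maps with $\Gamma$-closed components and an integrable normal distribution. Training supplies only closure under $\Gamma$. We derive Laplacian closure from it and, for tame models, also the center and the polynomials. Reading curvature from focal points follows Alexandrino and Radeschi (2015), who start from a given Riemannian foliation. Appendix C.1 adapts the soul construction of Cheeger and Gromoll (1972), which Boltner (2007) used for smooth equidistant foliations.

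**What remains open.** We give no degree bound or efficient construction for the polynomial record. We also do not classify release for SGD without momentum, where our summaries are sufficient but need not be minimal.

**Conclusion.** Under heavy-ball momentum, a generic analytic learner can forget its position within a part of an equidistant partition, and locally nothing more. Energies and Gram matrices are instances of this law. Nesterov's method and Adam can require exponentially more state.

## REPRODUCIBILITY STATEMENT

There are no experiments. Theorems 1–5 are proved below from textbook facts. The corollaries also use the structure of real Clifford algebras and Münzner's theorem, both stated in Appendix E.1.

## A THE OBSERVABLE ALGEBRA

Kicks and drifts are generated by the operators $K_g=\langle\nabla g(x),\partial_p\rangle$ and $T=\langle p,\partial_x\rangle$. Direct differentiation gives

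$$X_g:=[K_g,T]=\langle\nabla g,\partial_x\rangle-\langle\nabla^2g\,p,\partial_p\rangle,\qquad [K_h,X_g]=-K_{\Gamma(g,h)},\qquad K_gTh=\Gamma(g,h).\tag{4}$$

### A.1 SUFFICIENCY

Let $\mathcal C$ be a vector space of analytic functions closed under $\Gamma$, and put $\mathcal P_0=\mathcal C$. For $k\ge1$, let $\mathcal P_k$ consist of the homogeneous polynomials $P$ of degree $k$ in $p$, with coefficients analytic in $x$, such that $K_gP\in\mathcal P_{k-1}$ for all $g\in\mathcal C$. Two states *agree* if every element of every $\mathcal P_k$ takes equal values at them. Thus $(x,0)$ and $(x',0)$ agree exactly when $\mathcal C$ does not separate $x$ and $x'$.

**Lemma A.1 (Closure).** *Drifts, rescalings and kicks by elements of $\mathcal C$ preserve agreement. Agreeing states give equal values of $g$, $\Gamma(g,h)$, $\langle p,\nabla g\rangle$ and $\|p\|^2$ for $g,h\in\mathcal C$.*

*Proof.* On $\mathcal P_0$ we have $X_gh=\Gamma(g,h)$. The identity $K_hX_gP=X_gK_hP-K_{\Gamma(g,h)}P$ then gives $X_g\mathcal P_k\subset\mathcal P_k$ by induction. Next, $K_gTP=TK_gP+X_gP$ gives $T\mathcal P_k\subset\mathcal P_{k+1}$ by induction.

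The functions $s\mapsto P(x+sp,p)$ and $s\mapsto P(x,p+s\nabla g(x))$ are analytic on $\mathbb R$. Their derivatives at zero are $T^jP$ and $K_g^jP$, so they coincide for agreeing states. Homogeneity handles rescaling. Finally, $\langle p,\nabla g\rangle\in\mathcal P_1$ and $\|p\|^2\in\mathcal P_2$. □

Take $\mathcal C=\mathcal A$, and suppose it does not separate $x$ and $x'$. By induction on operations, a program makes the same choices from both points, and its current and saved states agree. This proves sufficiency in Theorem 1.

### A.2 NECESSITY

Let $x\sim x'$. Each read of (2) is analytic in the step sizes, and $\Lambda$ has an accumulation point. Equality of reads therefore extends, one variable at a time, to all real step sizes.

Put $v=\beta p$. One step followed by $k-1$ steps of size zero acts as

$$u=v-\eta\nabla f(x),\qquad x\leftarrow x+\frac{1-c}{1-\beta}u,\qquad v\leftarrow cu,\qquad\text{where }c=\beta^k.$$

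The values $\beta^k$ accumulate at zero. Equality of reads after a sequence of such blocks thus extends to all real $c_j$ and $\eta_j$.

Let $C_0=1$ and $C_j=c_1\cdots c_j\ne0$. Use $v/C_j$ as the buffer after block $j$. That block is then a kick of size $-\eta_j/C_{j-1}$ followed by a drift of length $s_j=(C_{j-1}-C_j)/(1-\beta)$. This realizes all kick sizes and a dense set of drift sequences. By continuity, losses agree after every finite word of kicks by $\mathcal F$ and drifts.

Consider all pairs obtained by applying one such word to both $(x,0)$ and $(x',0)$. Let $\mathcal O$ be the algebra of analytic functions of $(x,p)$ that take equal values on every such pair. It contains $\mathcal F$. Appending one operation and differentiating shows that $T$ and each $K_f$, $f\in\mathcal F$, preserve $\mathcal O$.

The functions $g(x)\in\mathcal O$ with $K_g\mathcal O\subset\mathcal O$ form an algebra, since $K_{gh}=gK_h+hK_g$. By (4), this algebra is closed under $\Gamma$, so it contains $\mathcal A$. The empty word gives $a(x)=a(x')$ for all $a\in\mathcal A$. This completes Theorem 1. □

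Together with Lemma A.1, the theorem yields

$$x\sim x',\ g\in\mathcal A\quad\Longrightarrow\quad x+\nabla g(x)\sim x'+\nabla g(x').\tag{5}$$

## B FOCAL POINTS, LAPLACIANS AND EQUIDISTANCE

Let $m$ be the largest dimension of $\operatorname{span}\{\nabla a(x):a\in\mathcal A\}$ as $x$ varies. Choose $H=(h_1,\dots,h_m)$ in $\mathcal A$ with gradients independent somewhere. Put

$$G=(\Gamma(h_i,h_j))_{i,j},\qquad D=\det G,\qquad U=\{D\ne0\},\qquad \nu_c=\sum_ic_i\nabla h_i\quad(c\in\mathbb R^m).$$

A *leaf* is a connected component of a level set of $H$ in $U$. Its normal space at $x$ is $\{\nu_c(x):c\in\mathbb R^m\}$.

Let $\mathcal B$ be the algebra of analytic functions on $\mathbb R^d$ that are constant on every leaf. Membership is equivalent to $da\wedge dh_1\wedge\dots\wedge dh_m=0$, so it can be checked on any nonempty open set. Maximality of $m$ gives $\mathcal A\subset\mathcal B$.

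Define $\mathcal L$ as the partition into common level sets of $\mathcal B$. Each leaf lies in a part, and each part lies in a class. Also, $\mathcal B$ is exactly the set of analytic functions constant on parts. We omit the trivial case $m=0$.

### B.1 LEAVES HAVE CONSTANT CURVATURES

Fix a leaf $M$ and define $\Xi:M\times\mathbb R^m\to\mathbb R^d$ by $\Xi(x,c)=x+\nu_c(x)$. By (5), the class of $\Xi(x,c)$ does not depend on $x\in M$. Hence

$$\Psi(c)=H(\Xi(x,c)),\qquad Q(c)=D(\Xi(x,c))\det\Psi'(c)$$

are analytic functions of $c$ alone. Since $\Psi'(0)=G$, we have $Q(0)\ne0$.

**Lemma B.1 (Normal lines stay normal).** *If $x\in M$ and $y=x+s\nu_c(x)\in U$, then $\nu_c(x)$ is normal to the leaf through $y$.*

*Proof.* For small $s$, the map $\Xi(\cdot,sc)$ immerses a neighborhood of $x$ in $M$ into a leaf. That leaf's tangent space at $y$ consists of the vectors $u+s\,\partial_u\nu_c$ with $u\in T_xM$. These are orthogonal to $\nu_c(x)$, because $\|\nu_c\|^2=c^\top Gc$ is constant on $M$. Thus

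$$\nu_c(x)\wedge\nabla h_1(y)\wedge\dots\wedge\nabla h_m(y)=0$$

for small $s$. Analyticity extends this identity to all $s$. □

**Lemma B.2 (Location of focal points).** *If $Q(c)\ne0$, the differential of $\Xi$ at $(x,c)$ is injective for every $x\in M$.*

*Proof.* Let $(u,\dot c)$ lie in its kernel. Applying $dH$ gives $\Psi'(c)\dot c=0$, so $\dot c=0$.

The point $y=\Xi(x,c)$ lies in $U$. By Lemma B.1, $\nu_c(x)=\nu_b(y)$ for some $b$. Pairing with the $\nabla h_i(y)$ gives $G(y)b=\Psi'(c)c$. The matrix $G(y)$ does not depend on $x\in M$, so neither does $b$. Therefore $y\mapsto y-\nu_b(y)$ is a smooth left inverse of $\Xi(\cdot,c)$, and $u=0$. □

**Lemma B.3 (Laplacian closure).** *Let $W_c(x)$ be the symmetric operator on $T_xM$ obtained by restricting the form $\sum_ic_i\nabla^2h_i(x)$. Its eigenvalues, with multiplicities, are constant on $M$. Moreover, $\mathcal B$ is closed under the Laplacian $\Delta$ and under $\Gamma$.*

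*Proof.* Suppose $W_c(x)u=\kappa u$ with $\kappa\ne0$ and $u\ne0$. Set $s=-1/\kappa$. Then $u+s\,\partial_u\nu_c$ is normal to $M$ at $x$, so it equals $-\nu_{\dot c}(x)$ for some $\dot c$. Hence $(u,\dot c)$ lies in the kernel of $d\Xi$ at $(x,sc)$, and Lemma B.2 gives $Q(sc)=0$.

The analytic function $s\mapsto Q(sc)$ is nonzero at $0$, so it has countably many zeros. The ordered eigenvalues are thus continuous functions from the connected set $M$ to a countable set. They are constant.

Splitting the trace into tangent and normal parts, with $e_i$ the standard basis of $\mathbb R^m$, gives

$$\Delta h_i=\operatorname{tr}W_{e_i}+\sum_{j,l}(G^{-1})_{jl}\,\nabla^2h_i[\nabla h_j,\nabla h_l].$$

The second term is constant on $M$ because

$$2\nabla^2a[\nabla g,\nabla h]=\Gamma(g,\Gamma(a,h))+\Gamma(h,\Gamma(a,g))-\Gamma(a,\Gamma(g,h)).\tag{6}$$

As $M$ was arbitrary, $\Delta h_i\in\mathcal B$.

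Any $a\in\mathcal B$ is locally of the form $\alpha\circ H$ on $U$. Then $\Delta a=\sum_i\alpha_i(H)\Delta h_i+\sum_{i,j}\alpha_{ij}(H)G_{ij}$ is locally constant on leaves, so it lies in $\mathcal B$. Finally, $2\Gamma(a,b)=\Delta(ab)-a\Delta b-b\Delta a$. □

### B.2 PROOF OF THEOREM 2

*The partition is equidistant.* Let $x,x'$ lie in one part, and let $\omega$ be uniform on the unit sphere. For $a\in\mathcal B$, the function $s\mapsto\mathbb E\,a(x+s\omega)$ is analytic on $\mathbb R$. By rotation invariance, its odd Taylor coefficients vanish and its even ones are universal multiples of $\Delta^ja(x)$. Lemma B.3 therefore gives

$$\mathbb E\,a(x+s\omega)=\mathbb E\,a(x'+s\omega)\qquad(a\in\mathcal B,\ s\ge0).\tag{7}$$

By the Lindelöf property of open subsets of $\mathbb R^{2d}$, some countable family $\pi=(a_1,a_2,\dots)$ in $\mathcal B$ separates the parts. Applying (7) to monomials in the $a_i$ shows that $\pi(x+s\omega)$ and $\pi(x'+s\omega)$ have equal moments. Their laws are compactly supported, so they are equal.

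Their supports are the images under $\pi$ of the spheres of radius $s$ about $x$ and $x'$. Consequently:

$$\textit{spheres of equal radius about two points of one part meet the same parts.}\tag{8}$$

This implies equidistance.

*Part (a).* Integrate over the radius. For any rotation-invariant $\xi$, the variables $\pi(x+\xi)$ and $\pi(x'+\xi)$ have the same law. The two noises can therefore be coupled so that the new points lie in one part. All other operations preserve agreement by Lemma A.1 with $\mathcal C=\mathcal B$. Induction on the number of remaining operations gives equal transcript laws.

*Part (b).* Since $D$ and the $h_i$ lie in $\mathcal A$, a class meeting $U$ lies in $U$ and in one level set of $H$. It is closed and is a union of leaves. It is therefore a submanifold of codimension $m$ whose components are leaves.

Let $x\sim x'$ in $U$, let $C\subset U$ be a class, and let $y\in C$ be nearest to $x$. The vector $x-y$ is normal to $C$ at $y$. By Lemma B.1, $y=x+\nu_b(x)$ for some $b$. By (5), $x'+\nu_b(x')\in C$, and $\|\nu_b(x')\|=\|\nu_b(x)\|$. Thus $\operatorname{dist}(x',C)\le\operatorname{dist}(x,C)$, and symmetry gives equality.

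*Part (c).* Choose a coordinate box in which $H$ is a projection. Its level sets there are connected, so $H$ is complete. Any complete summary is injective on an $m$-dimensional transversal. If it is continuous, invariance of domain forces at least $m$ coordinates.

*Converse.* Given an analytic equidistant partition, let $\mathcal F$ be all analytic functions constant on its parts. Take $x,x'$ in one part. For every $y$, the part of $y$ contains a point $y'$ with $\|y'-x'\|\le\|y-x\|$. Letting $y\to x$ along $\nabla f(x)$ gives $\|\nabla f(x')\|\ge\|\nabla f(x)\|$ for $f\in\mathcal F$. By symmetry and polarization, $\mathcal F$ is closed under $\Gamma$. Thus $\mathcal A=\mathcal F$, and Theorem 1 identifies the classes with the parts. □

## C THE ENERGY AND THE POLYNOMIAL RECORD

Call a set *saturated* if it is a union of parts. The distance to a nonempty saturated set is constant on parts.

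### C.1 A SATURATED AFFINE SUBSPACE

**Lemma C.1.** *There are an affine subspace $E$ and a part $L\subset E$ such that $\operatorname{dist}(\cdot,E)^2\in\mathcal B$ and $\operatorname{dist}(\cdot,L)$ is bounded on $E$.*

*Proof.* Choose a part $L$ whose closed convex hull $C$ has least dimension. Let $E$ be the affine hull of $C$.

*The set $C$ is saturated.* If $x\notin C$, there are a unit vector $u$ and $\delta>0$ with $\langle u,x-y\rangle\ge\delta$ for all $y\in L$. Then $\operatorname{dist}(x+Ru,L)\ge R+\delta$ for all $R>0$. For $x'$ in the part of $x$, (8) supplies unit vectors $u_R$ with $\operatorname{dist}(x'+Ru_R,L)\ge R+\delta$. A limit point $u'$ as $R\to\infty$ satisfies $\langle u',x'-y\rangle\ge\delta$ for all $y\in L$. Hence $x'\notin C$.

*The distance to $L$ is bounded on $C$.* Otherwise $C$ contains parts at distances $R_n\to\infty$ from $L$. Fix $x\in L$. By equidistance, these parts contain points $x+R_nu_n$ with $\|u_n\|=1$. A limit point $u$ of the $u_n$ has $x+u\in C$ by convexity. The inequalities $\|x+R_nu_n-y\|\ge R_n$ give $\langle u,x-y\rangle\ge0$ for $y\in L$, and hence for $y\in C$. Taking $y=x+u$ is a contradiction.

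*The squared distance to $E$ lies in $\mathcal B$.* It equals $\operatorname{dist}(\cdot,C)^2$ on the open set of points whose projection to $E$ lies in the relative interior of $C$. There it is locally constant on leaves, which suffices. In particular, $E$ is saturated.

*We have $C=E$.* Otherwise $\varphi=\operatorname{dist}(\cdot,E\setminus C)$ is continuous, concave on $C$ and constant on parts. By the second step, every part in $C$ meets one fixed compact ball. So $\varphi$ attains a positive maximum on $C$.

The maximizers form a closed convex saturated set. This set has empty interior in $E$, because moving toward a nearest boundary point lowers $\varphi$. Any part inside it has a convex hull of smaller dimension than $C$, a contradiction. □

### C.2 PROOF OF THEOREM 3

*Part (a).* If $\|x\|^2\in\mathcal F$, then $N=0$ and we take $o=0$. Otherwise take any $o\in E$ and translate so that $o=0$. Put $q=\operatorname{dist}(\cdot,E)^2$ and $k=\dim E$. We show that $E=N$.

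Every element of $\mathcal A$ is invariant under translation by $N$. So is every element of $\mathcal B$, since its gradient lies in the span of the $\nabla h_i$ on the dense set $U$. Applied to $q$, this gives $N\subset E$.

Let $\nabla_Ef$ be the projection of $\nabla f$ onto $E$. For $f\in\mathcal F$, (6) gives

$$\|\nabla_Ef\|^2=\Gamma(f,f)-\tfrac12\nabla^2q[\nabla f,\nabla f]\in\mathcal B.$$

Suppose $\nabla_Ef(y)\ne0$, so that $k\ge1$. For suitable $\delta,b>0$, the open saturated set

$$Z=\{\|\nabla_Ef\|>\delta,\ |f|<b,\ q<b\}$$

contains $y$. By equidistance, it contains a ball of one fixed radius about every point in the part of $y$. By Lemma C.1 and equidistance, that part comes within a fixed distance of every point of $E$. Writing $Z_R=Z\cap\{\|x\|\le R\}$, we obtain $\operatorname{vol}Z_R\ge cR^k$ for some $c>0$ and all large $R$.

Take an orthonormal basis $u_1,\dots,u_k$ of $E$. On each line parallel to $u_i$, tameness bounds the integral of $|\partial_{u_i}f|$ over $\{|f|<b\}$ by $2bn_f$. Since $q<b$ on $Z$, the lines meeting $Z_R$ have cross-sectional measure $O(R^{k-1})$. Therefore

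$$\delta\operatorname{vol}Z_R\le\sum_i\int_{Z_R}|\partial_{u_i}f|=O(R^{k-1}),$$

a contradiction. Hence $E=N$ and $q=\|\Pi x\|^2\in\mathcal B$.

*Parts (b) and (c).* In both cases write $q=\|\Pi x\|^2$. For $a\in\mathcal B$ we have $\langle x,\nabla a\rangle=\frac12\Gamma(q,a)\in\mathcal B$. All Taylor coefficients of the analytic function $s\mapsto a(e^sx)$ are thus constant on parts. So $\mathcal B$ is invariant under positive dilations.

Form the spaces $\mathcal P_j$ of Appendix A.1 from $\mathcal B$. For $t>0$, put $P^t(x,p)=P(tx,p)$ and $\tilde g(y)=t\,g(y/t)$. The identity $K_gP^t=(K_{\tilde g}P)^t$ shows inductively that $P\in\mathcal P_j$ implies $P^t\in\mathcal P_j$.

Membership in $\mathcal P_j$ means that every $K_{g_1}\cdots K_{g_j}P$ is constant on parts. This condition survives differentiation in $t$ at zero. So the Taylor coefficients of $t\mapsto P(tx,p)$ lie in $\mathcal P_j$. They are polynomials, homogeneous in $x$, and their values at $(x,p)$ determine $P(x,p)$ by analyticity in $t$.

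Apply Hilbert's basis theorem to the differences $P(x,p)-P(x',p')$ of these polynomials. Finitely many of them decide agreement, and we let $S$ list them. Lemma A.1 gives (c). The case $j=0$ gives the first claim of (b).

The polynomials in (b) have Jacobian rank at most $m$, so their image is semialgebraic of dimension at most $m$. Its secant directions form a set of dimension at most $2m$. The kernel of a generic linear map to $\mathbb R^{2m+1}$ contains none of them, so that map is injective on the image. □

## D NESTEROV'S METHOD AND ADAM

### D.1 PROOF OF THEOREM 4

If $O$ exists, differentiation gives $\nabla f(x'+Ov)=O\nabla f(x+v)$, because the gradients lie in $V(x')$ and $V(x)$. The two runs then correspond under $O$.

Conversely, suppose the tests agree. By analyticity, $\eta$ and $\beta$ may take any real values. By continuity, we may also use locally uniform limits of compositions of steps.

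Two steps with $\eta=0$ realize $(y,v)\mapsto(y+sv,cv)$ whenever $s\ne c$, and limits give all $s,c$. A step with $\beta=1$, followed by a drift of length $-1$, adds $a\nabla f(y)$ to both $y$ and $v$, where $a=-\eta$. Conjugating by a unit drift gives $(y,v)\mapsto(y,v+a\nabla f(y+v))$. We can thus keep $y$ at its initial value and move only $v$, reading $f(y+v)$ by a final drift.

For $z=(v,v')\in\mathbb R^{2d}$, put $Y_f(z)=(\nabla f(x+v),\nabla f(x'+v'))$. Let $\mathcal R$ be the set reached from $0$ by scalings and the maps $z\mapsto z+aY_f(z)$. Let $\mathcal I$ be the ideal of analytic functions vanishing on $\mathcal R$. It contains every $f(x+v)-f(x'+v')$.

The vector fields preserving $\mathcal I$ form a Lie algebra. Conjugation by scalings shows that it contains $z\mapsto Y_f(tz)$ for $t\ne0$. Differentiating at $t=0$, it contains each homogeneous Taylor term $Y_{f,j}$.

Let $W$ be its subspace of constant fields. Bracketing $Y_{f,j}$ with $w\in W$ a total of $j$ times gives $j!\,Y_{f,j}(w)\in W$. By analyticity along lines, $Y_f(W)\subset W$. Every element of $\mathcal I$ vanishes on $W$, since all its derivatives along $W$ vanish at $0$.

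Let $W_0\subset W$ be the smallest subspace mapped into itself by all $Y_f$. By minimality, it is spanned by the vectors $Y_f(z)$ with $z\in W_0$. Differentiating $f(x+v)=f(x'+v')$ along $(u,u')\in W_0$ gives

$$\langle\nabla f(x+v),u\rangle=\langle\nabla f(x'+v'),u'\rangle\qquad((v,v')\in W_0).$$

Hence $\|u\|=\|u'\|$ on $W_0$. So $W_0$ is the graph of a loss-preserving isometry between its two projections.

These projections are invariant, so they contain $V(x)$ and $V(x')$. Minimality also gives $W_0\subset V(x)\times V(x')$, so they equal these spaces. □

### D.2 PROOF OF THEOREM 5

If $x-x'\in N$, the two runs have equal gradients and their difference stays in $N$. Their losses therefore agree.

For the converse, insert many steps with $w=\eta=0$ before each step. The moments tend to zero and the bias corrections tend to one. By continuity, indistinguishable checkpoints have equal losses after every composition of the maps

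$$x\mapsto x-\eta\Big(\lambda x+\frac{(1-\beta_1)w\nabla f(x)}{bw|\nabla f(x)|+\epsilon}\Big),\qquad b=\sqrt{1-\beta_2},\tag{9}$$

where the operations are coordinatewise. Let $\mathcal R$ be the set of all pairs with this property. It is invariant under (9).

Choose finitely many losses $f_j$ whose common null directions are exactly $N$. For each one, group the nonzero partial derivatives that are identically equal up to sign. This writes $\nabla f_j=\sum_\alpha\gamma_\alpha e_\alpha$, with $e_\alpha\in\{0,\pm1\}^d$ of disjoint supports.

On an open dense set, the $|\gamma_\alpha|$ belonging to each $f_j$ are nonzero and distinct. Take a small neighborhood $\Omega$ of such a point. After changing signs, the $\gamma_\alpha$ of each $f_j$ are positive on $\Omega$ and have disjoint ranges there.

Let $h$ be analytic on $\Omega$ and take equal values on every pair in $\mathcal R\cap\Omega^2$. Compose $h$ with (9) for $f_j$, differentiate at $\eta=0$, and subtract the case $w=0$. The sum

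$$\sum_\alpha\frac{w\gamma_\alpha(x)}{bw\gamma_\alpha(x)+\epsilon}\,\partial_{e_\alpha}h(x)$$

is then the same rational function of $w$ at both points of any such pair. Poles with different $\alpha$ lie in disjoint sets, and every term vanishes at $w=0$. So the terms agree separately. Letting $w\to\infty$ shows that $\partial_{e_\alpha}h$ also takes equal values on these pairs.

Start from $h=f_j$ and iterate. All derivatives of the $f_j$ along the span of all the vectors $e_\alpha$ agree at the two points of a pair $(x,x')$. Derivatives orthogonal to this span vanish identically. Analyticity now makes $x'-x$ a common period of the $f_j$.

The common periods form a closed subgroup of $\mathbb R^d$ with identity component $N$. Shrinking $\Omega$ therefore forces $x'-x\in N$. □

## E SMALL SUMMARIES AND SHARPNESS

### E.1 PROOFS OF THE COROLLARIES

*Corollary 6.* The real Clifford algebra on $k=8j$ anticommuting involutions is the full matrix algebra of size $d=16^j$ (Lawson and Michelsohn, 1989, §I.4). Averaging the inner product over the finite group they generate makes the involutions $P_i$ orthogonal, and hence symmetric.

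Take $\mathcal F=\{w_1,\dots,w_k\}$ as in Section 2. Since $\Gamma(w_i,w_l)=4\delta_{il}e$, $\Gamma(e,w_i)=4w_i$ and $\Gamma(e,e)=4e$, we have $\mathcal A=\mathbb R[w,e]$. Theorem 1 gives a complete summary of $k+1=2\log_2d+1$ numbers.

An isometry preserving the $w_i$ fixes their only critical point, $0$. It is then linear and commutes with every $P_i$, so it is $\pm I$.

For $x\ne0$, the space $V(x)$ is nonzero and invariant under every $P_i$, so it is $\mathbb R^d$. By Theorem 4, Nesterov tests determine $x$ up to sign. Since $N=0$, Theorem 5 shows that Adam tests locally determine a generic $x$. Invariance of domain gives both lower bounds. □

*Corollary 7(a).* We have $\Gamma(x^\top Qx,x^\top Rx)=2x^\top(QR+RQ)x$. So $\mathcal A$ is generated by the forms of $\mathcal J$.

*Corollary 7(b).* We use the following theorem of Münzner (1980, 1981). A compact connected hypersurface of a round sphere with constant principal curvatures is a regular level set, on the sphere, of a homogeneous polynomial $\Phi$ of degree $1,2,3,4$ or $6$. The nearby level sets are its parallel hypersurfaces.

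A leaf $M$ is a compact connected hypersurface of a sphere. Since $G$ and $\Gamma(\|x\|^2,h_i)$ are constant on $M$, its unit normal in that sphere is $\nu_c$ for a constant $c$. By Lemma B.3, Münzner's theorem applies.

For $(\alpha,\gamma)$ near $(1,0)$, the sets $\{\alpha y+\gamma\nu_c(y):y\in M\}$ are dilated parallel hypersurfaces that fill an open set. Each has codimension two and lies in one class by (5), and $\Phi$ is constant on each. Hence $\Phi\in\mathcal B$. The differentials of $\Phi$ and $\|x\|^2$ are independent on $M$, so these two functions locally determine $H$.

*Corollary 7(c).* Put $\phi_0=\phi$ and $\phi_{i+1}=\|\nabla\phi_i\|^2$. Each $\sum_j\phi_i(x_j)$ lies in $\mathcal A$. The degrees satisfy $\deg\phi_{i+1}=2\deg\phi_i-2$ and increase strictly. So the maps $\nabla\phi_0,\dots,\nabla\phi_{n-1}$ are linearly independent. Evaluation at suitable points $x_1,\dots,x_n$ is injective on their span, and there the $n$ sums have independent gradients. □

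### E.2 THE HYPOTHESES ARE NEEDED

**The exceptional set.** For any analytic $g$, take $\mathcal F=\{g^2,g^2x_1,\dots,g^2x_d\}$. All losses and gradients vanish on $\{g=0\}$, and the losses separate all other points. So an exceptional class can be the zero set of an arbitrary analytic function.

**Momentum.** Let $x\in\mathbb R^{4\times4}$. Use the losses $\operatorname{tr}(x^\top Qx)$ with $Q=S\otimes I$ or $Q=I\otimes S$, where $S$ is a symmetric $2\times2$ matrix. The nine-dimensional span of the matrices $S\otimes S'$ is closed under congruence by $I-2\eta Q$. So nine numbers suffice when $\beta=0$.

Now let $X,Z$ be anticommuting symmetric $2\times2$ involutions. The space $\mathcal J$ also contains $(X\otimes X)(Z\otimes Z)=XZ\otimes XZ$, which lies outside that span. It therefore contains all symmetric $4\times4$ matrices, and $m=10$ for every $\beta\in(0,1)$.

**Tameness.** On $\mathbb C\times\mathbb R$, take the real and imaginary parts of $e^{-it}z$. These losses are invariant under screw motions and separate their orbits, so the classes are the helices $\{(e^{it}z_0,t):t\in\mathbb R\}$. A polynomial constant on such a helix is constant on its whole cylinder. The conclusion of Theorem 3(b) therefore fails for this model.
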